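# Sharp Worst-Case Bounds for Implicit Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulis and Bartlett (2010) gave an $O(\sqrt T)$ regret bound for implicit updates in online linear prediction, assuming that the iterates stay within a bounded Bregman divergence of the comparator. They also observed that the updates tolerate badly scaled data. We determine how far both findings extend.

For implicit gradient descent with a constant learning rate, we find the exact worst-case loss ratio for every rate and every range of input norms. We then drop the assumption on the iterates. Suppose that labels are within $\sigma$ of a linear function, the rates are fixed in advance without knowledge of the horizon, and there is no projection. For every Legendre potential with a continuous positive definite Hessian, the worst-case regret is then at least $(2-o(1))\sigma^2T/\ln^2T$ for infinitely many $T$. The constant $2$ is exact for the Euclidean potential. It is also exact for the entropy, Burg and LogDet potentials when weights are capped at one and start below the cap. Finally, for LogDet metric learning in dimension at least three, data-dependent rates cannot improve on the order $T/\ln^2T$ when the horizon is unknown.

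## 1. Introduction

In online linear prediction, a learner holds a vector $w_t$, receives an example $(x_t,y_t)$, and pays $\ell_t(w_t)=\frac12(w_t^Tx_t-y_t)^2$. Its regret against a comparator $u$ is $R_T(u)=\sum_{t\le T}(\ell_t(w_t)-\ell_t(u))$. An *implicit* update chooses the next vector by minimizing the divergence from $w_t$ plus $\eta_t$ times the loss, where $\eta_t$ is the learning rate.

Kulis & Bartlett (2010), whom we cite as KB, make two arguments for such updates. The first is experimental: rescaling the data hurts them much less than it hurts gradient descent. The second is an $O(\sqrt T)$ regret bound for rates $\eta_t\propto t^{-1/2}$, which they apply to LogDet metric learning. That bound assumes $D_\phi(u,w_t)\le D$ for all $t$. This is a condition on the run of the algorithm, and bounded data do not guarantee it.

We ask what holds when only the data are constrained. Our tool is an identity that refines the stepwise lemma of KB, together with sequences that match it. The main results are as follows.

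- For implicit gradient descent on $\mathbb R^d$ with a constant rate and input norms in $[X_0,X]$, we find the smallest factor by which the learner's loss can be bounded in terms of the comparator's. For $X_0>0$ its supremum over all rates is $(X/X_0+X_0/X)^2$.
- For four standard potentials (Section 3.2) and small enough label noise $\sigma$, the rates $c/\sqrt t$ have worst-case regret $(0.1138\ldots+o(1))\sigma^2T$, for every $c>0$.
- For these potentials, the best regret that a fixed schedule can guarantee at all horizons is $(2+o(1))\sigma^2T/\ln^2T$. Without projection, the lower bound holds for every Legendre potential with a continuous positive definite Hessian.
- For LogDet metric learning with $d\ge3$, every deterministic learning-rate rule has regret $\Omega(T/\ln^2T)$ infinitely often, on some sequence of ordinary similarity and dissimilarity constraints.

## 2. Implicit Updates: Background and Related Work

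### 2.1. Mathematical Background

Throughout, $\phi$ is of Legendre type and has a continuous positive definite Hessian on the interior of its domain. Its Bregman divergence is $D_\phi(u,w)=\phi(u)-\phi(w)-(u-w)^T\nabla\phi(w)$. We use three standard facts (Rockafellar, 1970, §26; Censor & Zenios, 1997, Thm. 2.4.1).

1. The maps $\nabla\phi$ and $\nabla\phi^*$ are inverse bijections between the interiors of the two domains.
2. Along a segment from the interior of $\operatorname{dom}\phi^*$ to its boundary, the derivative of $\phi^*$ tends to $+\infty$.
3. Bregman projection of $w$ onto a closed convex set containing $u$ does not increase $D_\phi(u,w)$.

### 2.2. Formulation

Given a closed convex set $F$, the algorithm of KB is
$$\tilde w_{t+1}=\arg\min_w\; D_\phi(w,w_t)+\eta_t\ell_t(w),\qquad w_{t+1}=\arg\min_{w\in F}D_\phi(w,\tilde w_{t+1}).$$
There is *no projection* if $F$ is the closure of $\operatorname{dom}\phi$. A *schedule* is a sequence $\eta_1,\eta_2,\ldots\ge0$ fixed in advance. It need not be monotone.

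Fix $D_1,\sigma>0$ and a bounded input set $\mathcal X$. Call $u\in F$ *admissible* if $D_\phi(u,w_1)\le D_1$. The worst-case regret of a schedule is
$$\mathcal R_T=\sup\{R_T(u):\ u\text{ admissible},\ x_t\in\mathcal X,\ |y_t-u^Tx_t|\le\sigma\ \text{ for all }t\}.$$

### 2.3. Existing Bounds

Cesa-Bianchi et al. (1996) bounded the square loss of explicit gradient descent by completing a square with a free parameter, and our Lemma 3.1 adapts that technique. Related energy arguments appear in Hassibi et al. (1996). When all inputs have the same norm, implicit gradient descent is explicit gradient descent with a different constant rate, so that case of Theorem 4.1 is essentially classical. Campolongo & Orabona (2020) sharpened the analysis of implicit updates for slowly varying losses. Schaipp et al. (2026) study large step sizes in stochastic optimization.

The closest lower bounds are those of Orabona & Pál (2018). For linear losses and $\eta_t=1/\sqrt t$, they show that Euclidean and entropic mirror descent can have $\Omega(T)$ regret. We borrow their idea of driving the iterate away early and calling it back late. Fang et al. (2022) avoid this failure by modifying the algorithm. Neyman & Roughgarden (2023) prove an $\Omega(\sqrt T)$ bound for general regularizers and constant rates under a different loss. Our results concern the unmodified algorithm under the square loss, cover all schedules, and identify the leading constants.

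## 3. A Tight Analysis of Implicit Updates

### 3.1. Motivation

**Storing divergence.** A round in which the learner beats $u$ by $\Delta$ raises $D_\phi(u,w_t)$ by roughly $\eta_t\Delta$. Removing this divergence later, at a rate $\eta'<\eta_t$, costs the learner roughly $\Delta\eta_t/\eta'$. An adversary can therefore profit from any drop in the rate.

**Varying norms.** The effective rate of implicit gradient descent is $\eta/(1+\eta\|x_t\|^2)$. By varying $\|x_t\|$, the adversary can create such drops even when $\eta$ is constant.

### 3.2. Properties of the Updates

Define the residuals
$$r_t=w_t^Tx_t-y_t,\qquad \bar r_t=\tilde w_{t+1}^Tx_t-y_t,\qquad \rho_t=u^Tx_t-y_t.$$
The update is characterized by $\nabla\phi(\tilde w_{t+1})=\nabla\phi(w_t)-\eta_t\bar r_tx_t$. Integrating along this dual segment gives
$$r_t=k_t\bar r_t,\qquad k_t=1+\eta_t\bar\gamma_t,$$
where $\bar\gamma_t$ is the average of $x_t^T[\nabla^2\phi(w)]^{-1}x_t$ over the segment. In particular, $\tilde w_{t+1}^Tx_t$ lies between the old prediction and the label.

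Lemma 4.1 of KB uses the value at the endpoint in place of the average, which is not valid in general. For the Burg entropy with $w_t=x_t=1$ and $y_t=0$, it would say that the update leaves at least half of its objective, whereas only a fraction $O(\ln\eta_t/\eta_t)$ remains for large $\eta_t$. We do not rely on that lemma.

Our general upper bounds use a stability condition, and our general lower bounds use an escape condition.

**(S)** There is a constant $\Gamma$ with $\bar\gamma_t\le\Gamma$ in every run.

**(E)** The point $w_1$ is interior to $F$. Also, $\mathcal X$ contains a segment $[0,a]$ with $a\ne0$ such that $w(\tau)=\nabla\phi^*(\nabla\phi(w_1)-\tau a)$ lies in $F$ for every $\tau\ge0$ at which it is defined.

Without projection, (E) holds for every potential as soon as $\mathcal X$ contains a nontrivial segment $[0,a]$.

**The standard examples.** These are the Euclidean potential on $\mathbb R^d$, the relative entropy and Burg potentials with $F=[0,1]^d$, and LogDet with $F=\{0\preceq W\preceq I\}$. In each, $w_1$ is interior to $F$ and $\mathcal X$ is a ball about the origin. Condition (E) holds with $a$ a positive multiple of $e_1$ or $e_1e_1^T$.

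Condition (S) is immediate in the Euclidean case. For the others we follow Section 4.2 of KB. Let $v_i=w(i)x_t(i)$, or let the $v_i$ be the eigenvalues of $WX_t$ in the matrix case. The quantity being averaged is $\sum_iv_i^2$, or $\sum_iv_ix_t(i)$ for the relative entropy. A dual displacement $-\tau x_t$ sends $v_i$ to $v_i/(1+\tau v_i)$, or to $v_ie^{-\tau x_t(i)}$ respectively. So all the $v_i$ move in the same direction, and their sum is the prediction. Along the segment, therefore,
$$\sum_i|v_i|\le\|x_t\|_1+|r_t|\le2\|x_t\|_1+|y_t|,$$
with the trace norm for matrices. This gives (S).

### 3.3. A Stepwise Identity and Regret Bound

Write $D_\phi(\tilde w_{t+1},w_t)=\frac12\eta_t\beta_t\bar r_t^2$ with $\beta_t\ge0$. In the Euclidean case, $k_t=1+\eta_t\|x_t\|^2$ and we can take $\beta_t=k_t-1$.

**Lemma 3.1. [Stepwise Identity]** *Let $\lambda>0$, $\omega_t=\lambda\eta_t$ and $N_t=\omega_t(2+\beta_t)-k_t^2$. If $N_t>0$, then*
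$$\ell_t(w_t)=\frac{\omega_t^2}{N_t}\ell_t(u)+\lambda\big(D_\phi(u,w_t)-D_\phi(u,\tilde w_{t+1})\big)-\frac{N_t}2\Big(\bar r_t-\frac{\omega_t\rho_t}{N_t}\Big)^2.$$

*Proof.* Expanding the divergences and using the update gives
$$D_\phi(u,w_t)-D_\phi(u,\tilde w_{t+1})=D_\phi(\tilde w_{t+1},w_t)+\eta_t\bar r_t(\bar r_t-\rho_t).$$
Subtracting $\lambda$ times this from $\ell_t(w_t)=\frac12k_t^2\bar r_t^2$ leaves $-\frac12N_t\bar r_t^2+\omega_t\bar r_t\rho_t$. Now complete the square. □

In the Euclidean case, the choice $\omega_t=k_t$ recovers the inequality of KB. We instead keep $\lambda$ fixed over time, so that the divergences telescope.

**Theorem 3.2.** *Assume (S). If $2\lambda\eta_t>(1+\Gamma\eta_t)^2$ for all $t\le T$, then*
$$\mathcal R_T\le\lambda D_1+\frac{\sigma^2}2\sum_{t\le T}\left(\frac{(\lambda\eta_t)^2}{2\lambda\eta_t-(1+\Gamma\eta_t)^2}-1\right).$$

*Proof.* In Lemma 3.1, drop the last term and use $N_t\ge2\omega_t-(1+\Gamma\eta_t)^2$ and $D_\phi(u,w_{t+1})\le D_\phi(u,\tilde w_{t+1})$. Subtract $\ell_t(u)$ and sum. The resulting coefficients of $\ell_t(u)$ are non-negative, and $\ell_t(u)\le\sigma^2/2$. □

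If $T$ is known, a constant rate $\eta=T^{-1/2}$ with $\lambda=1/\eta$ gives $O(\sqrt T)$ regret.

### 3.4. A Converse

The next lemma lets the adversary hold the learner's absolute residuals at $\sigma(1-\varepsilon_t)$ or above, provided that it stores enough divergence before spending it.

**Lemma 3.3.** *Assume (E), and let $u$ be admissible with $g_0=a^T(u-w_1)>0$. Let $\varepsilon_1,\dots,\varepsilon_T\le\frac12$ satisfy $\sigma|\varepsilon_t|\le g_0$. Suppose that all positive terms precede all negative terms, and that $\varepsilon_t=0$ whenever $\eta_t>1$. If*
$$\sum_t\eta_t\varepsilon_t(1-\varepsilon_t)\ \ge\ \max_t|\varepsilon_t|\cdot\ln\big(1+\sigma\sqrt{2T}/g_0\big),\tag{1}$$
*then $\mathcal R_T\ge\frac{\sigma^2}2\min\big\{T,\ \sum_t((1-\varepsilon_t)^2-1)\big\}$.*

The proof is in the appendix. An admissible $u$ with $g_0>0$ always exists, since $w_1$ is interior to $F$.

## 4. Special Cases

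We treat constant rates, then the rates $c/\sqrt t$, and then arbitrary schedules.

### 4.1. Constant Rates and Robustness

Let $\phi(w)=\frac12\|w\|^2$, $F=\mathbb R^d$ and $\eta_t=\eta>0$. Suppose that $X_0\le\|x_t\|\le X$, where $X_0\ge0$ and $X>0$. Put
$$J=1+\eta X_0^2,\qquad K=1+\eta X^2,\qquad \omega=\min\Big\{\frac{2K^2}{K+1},\,K+J\Big\}.$$

**Theorem 4.1.** *For all such inputs, all labels, all $u$ and all $T$,*
$$\sum_t\ell_t(w_t)\le C\sum_t\ell_t(u)+\frac{\omega}{2\eta}\|u-w_1\|^2,\qquad
C=\begin{cases}\dfrac{4K^2}{(K+1)^2}&\text{if }\dfrac{2K^2}{K+1}\le K+J,\\[2ex]\dfrac{(K+J)^2}{K+J+KJ}&\text{otherwise.}\end{cases}$$
*In every dimension and for every $C'<C$, there are a vector $u$ and a bounded sequence of such examples with $\sum_{t\le T}(\ell_t(w_t)-C'\ell_t(u))\to\infty$.*

*Proof.* Take $\lambda=\omega/\eta$, so that $N_t=N(k_t)$ with $N(k)=\omega(1+k)-k^2$. This function is concave, and $N(J)-N(K)=(K-J)(K+J-\omega)\ge0$. Hence $N_t\ge N(K)$. In the two cases $N(K)$ equals $K^2$ and $K+J+KJ$, so $\omega^2/N(K)=C$. Summing Lemma 3.1 gives the bound.

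For tightness, let $u=w_1-e_1$ and $x_t=\xi_te_1$ with $\xi_t>0$. Write $w_t-u=z_te_1$. Choose the label so that
$$\rho_t=\frac{\xi_tz_tN_t}{k_t\omega-N_t}.$$
Then $\bar r_t=(\xi_tz_t+\rho_t)/k_t=\omega\rho_t/N_t$, so the square in Lemma 3.1 vanishes. Since $\xi_tz_{t+1}=\bar r_t-\rho_t$, we have
$$z_{t+1}=\mu(k_t)z_t,\qquad \mu(k)=\frac{\omega-N(k)}{k\omega-N(k)}.$$

In the first case $\mu(K)=-1$, and we always take $\xi_t=X$.

In the second case $K>J$. By continuity of $C$, we may increase $X_0$ slightly and assume that $J>1$ and $J^2\ne J+K$. Now $N(J)=N(K)$, and
$$|\mu(K)|=\frac{KJ}{K^2-K-J}<1<\frac{KJ}{|J^2-J-K|}=|\mu(J)|.$$
The left inequality is the condition defining this case. The right one follows from $J<K$ and $(J-1)(K+J)>0$. Take $\xi_t=X$ when $|z_t|\ge1$, and $\xi_t=X_0$ otherwise.

In both cases $|z_t|$, and hence $|\rho_t|$, stays between two positive constants. Lemma 3.1 gives $\sum_t\ell_t(w_t)=C\sum_t\ell_t(u)+O(1)$, and $\sum_t\ell_t(u)\to\infty$. □

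**Comparable norms.** If $X_0>0$, then $C<(X/X_0+X_0/X)^2$ for every $\eta$, and $C$ tends to this value as $\eta\to\infty$. This bound is unchanged by a common rescaling of the inputs, which gives a precise form to the robustness observed by KB. Explicit gradient descent can diverge on noiseless data once $\eta X^2>2$.

**Arbitrary norms.** If $X_0=0$ and $s=\eta X^2\ge\sqrt2$, then $C=(s+2)^2/(2s+3)$. The stepwise lemma of KB gives the factor $1+s$. For large $s$ it can be halved, and no more.

### 4.2. The Rates $c/\sqrt t$

For $m>\frac12$, let $\omega(s)=m/\sqrt s$ and
$$I(m)=\int_0^1\frac{\omega(s)^2}{2\omega(s)-1}\,ds=2m^2\ln\frac{2m}{2m-1}.$$
This function is strictly convex and tends to infinity with $m$. Since $I'(\frac23)=\frac83\ln4-4<0$, its minimizer $m_*$ exceeds $\frac23$. Numerically, $I(m_*)=1.2277\ldots$.

**Theorem 4.2.** *Assume (S) and (E), and suppose that $\sigma\le a^T(u-w_1)$ for some admissible $u$. For every $c>0$, the schedule $\eta_t=c/\sqrt t$ satisfies*
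$$\lim_{T\to\infty}\frac{\mathcal R_T}{\sigma^2T}=\frac{I(m_*)-1}2=0.1138\ldots$$
*The lower bound does not require (S).*

*Proof.* Apply Theorem 3.2 with $\lambda=m_*\sqrt T/c$, so that $\omega_t=m_*\sqrt{T/t}$. For large $T$, every denominator is at least a fixed positive multiple of $\omega_t$. Dominated convergence then gives the upper bound.

For the lower bound, fix $m>m_*$ and let $\varepsilon(s)=(\omega(s)-1)/(2\omega(s)-1)$. This function is decreasing, with values in $[-1,\frac12]$. Differentiating under the integral gives
$$I'(m)=2\int_0^1s^{-1/2}\varepsilon(1-\varepsilon)\,ds,\qquad I(m)-mI'(m)=\int_0^1(1-\varepsilon)^2ds.$$
Set $\varepsilon_t=\varepsilon(t/T)$, except that $\varepsilon_t=0$ in the finitely many rounds with $\eta_t>1$. The left side of (1) is $(\frac c2I'(m)+o(1))\sqrt T$ with $I'(m)>0$, so (1) holds for large $T$. Apply Lemma 3.3 and let $m\downarrow m_*$. □

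Thus the bounded-divergence hypothesis in Theorem 4.2 of KB cannot be removed for any of the standard examples.

### 4.3. The Best Schedule

**Theorem 4.3.** *Under (E), every schedule satisfies*
$$\limsup_{T\to\infty}\frac{\mathcal R_T\ln^2T}{T}\ge2\sigma^2.$$
*Under (S), the schedule $\eta_t=1/(\ln^2(t+2)\ln\ln(t+2))$ satisfies $\mathcal R_T\le(2+o(1))\sigma^2T/\ln^2T$.*

The proof is in the appendix. The constant does not depend on the potential, the dimension, the input scale or $D_1$. To see where it comes from, consider $\eta_t\approx\ln^{-p}t$. Oscillation costs order $T/\ln^pT$, while stored divergence costs $\frac12p^2\sigma^2T/\ln^2T$. The best exponent is just above $2$.

## 5. Application: Online Metric Learning

In LogDet metric learning (Jain et al., 2009), the potential is $\phi(W)=-\ln\det W$. A similarity or dissimilarity constraint has loss $\frac12(z_t^TWz_t-y_t)^2$, with a target $y_t\ge0$. Section 4 leaves two possible ways to obtain $O(\sqrt T)$ regret here: its constructions may use negative targets, and they assume that the rates ignore the data. The next theorem rules out both.

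Let $R_T$ be the regret against the best $U$ with $0\preceq U\preceq I$.

**Theorem 5.1.** *Let $d\ge3$ and $W_1=I$, and let $F$ be either the positive semi-definite cone or $\{0\preceq W\preceq I\}$. Let each $\eta_t\ge0$ be any function of the constraints up to and including round $t$. There is an infinite sequence of constraints with $\|z_t\|^2\le2$ and $y_t\in\{0,\frac14,\frac34\}$ such that*
$$R_T\ge\frac{T}{(600\ln T)^2}\quad\text{for infinitely many }T.$$

The proof is in the appendix. One coordinate makes large steps expensive, while two others pass stored divergence back and forth, multiplying it by about four each time.

For $F=\{0\preceq W\preceq I\}$ the order is optimal. Replacing $U$ by $(1-1/T)U+I/T$ changes its total loss by $O(1)$ and ensures $D_\phi(U,I)\le d\ln T$. The proof of the upper bound in Theorem 4.3 uses $\lambda=O(\ln^3T)$, so for fixed $d$ it still gives $O(T/\ln^2T)$. We have not optimized the constant $600$, and we do not settle the case $d\le2$.

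## References

Campolongo, N. and Orabona, F. Temporal variability in implicit online learning. In *NeurIPS*, 2020.

Censor, Y. and Zenios, S. *Parallel Optimization*. Oxford University Press, 1997.

Cesa-Bianchi, N., Long, P., and Warmuth, M. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7(3), 1996.

Fang, H., Harvey, N., Portella, V., and Friedlander, M. Online mirror descent and dual averaging: keeping pace in the dynamic case. *JMLR*, 23, 2022.

Hassibi, B., Sayed, A., and Kailath, T. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44(2), 1996.

Jain, P., Kulis, B., Dhillon, I., and Grauman, K. Online metric learning and fast similarity search. In *NIPS*, 2009.

Kulis, B. and Bartlett, P. L. Implicit online learning. In *ICML*, 2010.

Neyman, E. and Roughgarden, T. No-regret learning with unbounded losses: the case of logarithmic pooling. In *NeurIPS*, 2023.

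Orabona, F. and Pál, D. Scale-free online learning. *Theoretical Computer Science*, 716, 2018.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Schaipp, F., Gower, R. M., and Taylor, A. Step-size stability in stochastic optimization: a theoretical perspective. In *ICML*, 2026.

## Appendix: Proofs

**Proof: [Lemma 3.3]** We use inputs $x_t=\xi_ta$ with $\xi_t\in[0,1]$, and we maintain $w_t=w(\tau_t)$ with $\tau_t\ge0$. By (E), the projection then has no effect. Define
$$g(\tau)=a^T(u-w(\tau)),\qquad E(\tau)=\int_0^\tau g.$$
The function $g$ is increasing and $g(0)=g_0$. The update reads $\tau_{t+1}=\tau_t+\eta_t\xi_t\bar r_t$. In rounds with $\varepsilon_t=0$ we play the null example $(0,0)$.

*Rounds with $\varepsilon_t>0$.* Let $\tau'\ge\tau_t$ solve
$$(\tau'-\tau_t)\,g(\tau')=\sigma^2\eta_t\varepsilon_t(1-\varepsilon_t).$$
A solution exists because the left side increases continuously from $0$ to $\infty$. If $w(\tau)$ is defined only up to a finite $\tau$, this uses fact 2 of Section 2.1.

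Play $\xi_t=\sigma\varepsilon_t/g(\tau')$ and $y_t=u^Tx_t-\sigma$. The residual of $w(\tau')$ is $\sigma(1-\varepsilon_t)$, so $w(\tau')$ satisfies the update equation and $\tau_{t+1}=\tau'$. It follows that $r_t\ge\sigma(1-\varepsilon_t)$. Using $1-1/x\le\ln x$ and $\eta_t\le1$,
$$E(\tau_{t+1})-E(\tau_t)\ge(\tau_{t+1}-\tau_t)g(\tau_t)\ge\sigma^2\eta_t\varepsilon_t(1-\varepsilon_t)-\sigma^2\varepsilon_t\ln\frac{g(\tau_{t+1})}{g(\tau_t)}.\tag{2}$$

*Rounds with $\varepsilon_t<0$.* Suppose that $g(\tau_t)\ge\sigma\sqrt{2T}$ at the first such round. Play $(a,u^Ta)$ and then null examples. The learner loses at least $\sigma^2T$ and the comparator at most $\sigma^2T/2$ in total, which proves the lemma.

Otherwise, summing (2) and using (1) shows that at this round
$$E(\tau_t)\ge\sigma^2\sum_{s\ge t}\eta_s|\varepsilon_s|(1-\varepsilon_s).\tag{3}$$
From now on, play $\xi_t=\sigma|\varepsilon_t|/g(\tau_t)$ and $y_t=u^Tx_t+\sigma$ whenever $\varepsilon_t<0$. Then $r_t=-\sigma(1-\varepsilon_t)$. Since $|\bar r_t|\le|r_t|$,
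$$0\le(\tau_t-\tau_{t+1})g(\tau_t)\le\sigma^2\eta_t|\varepsilon_t|(1-\varepsilon_t)\le E(\tau_t)\le\tau_tg(\tau_t).$$
Hence $\tau_{t+1}\ge0$. Moreover, $E$ falls by at most $(\tau_t-\tau_{t+1})g(\tau_t)$, so (3) is preserved.

Every round contributes regret at least $\frac{\sigma^2}2((1-\varepsilon_t)^2-1)$. □

**Proof: [Theorem 4.3, upper bound]** Extend $\eta_t$ to real $t$, and apply Theorem 3.2 with $\lambda=1/\eta_{T/e}=O(\ln^3T)$. Let $T$ be large.

For $t<\sqrt T$ the denominator is at least $\omega_t$, so these rounds contribute $O(\sqrt T\ln^3T)$.

For $t\ge\sqrt T$ we have $\eta_t=o(\ln^{-2}T)$ and $1-o(1)\le\omega_t=O(1)$, uniformly in $t$. The summand is therefore
$$\frac{(\omega_t-1)^2+o(\ln^{-2}T)}{2\omega_t-1-o(1)}.$$
Write $t=sT$. Since $d\ln\eta_t/d\ln t=-(2+o(1))/\ln t$, the quantity $(\omega_t-1)\ln T$ tends to $2(\ln\frac1s-1)$ for fixed $s$, and it is $O(1+\ln\frac1s)$ uniformly. As $\int_0^1(\ln\frac1s-1)^2ds=1$, dominated convergence shows that the sum is $(4+o(1))T/\ln^2T$. □

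**Proof: [Theorem 4.3, lower bound]** Suppose that the claim fails. Then there are $b\in(0,2)$ and $\theta>0$ with
$$\limsup_T\frac{\mathcal R_T\ln^2T}T<\frac{\sigma^2b^2(1+2\theta)}{2(1+\theta)^2}.\tag{4}$$
Fix $u$, $g$ and $g_0$ as in Lemma 3.3 and its proof, and let $G=g-g_0$. Since $g'(0)>0$, there are $\delta,c>0$ such that for $|\tau|\le\delta$ we have $w(\tau)\in F$, $g(\tau)\ge g_0/2$ and $|G(\tau)|\ge c|\tau|$.

*Step 1: the rates are small on average.* Let $\sigma'=\min\{\sigma,c\delta\}$. Play $x_t=a$, with label $w_1^Ta+\sigma'$ if $\tau_t\ge0$ and $w_1^Ta-\sigma'$ otherwise. Updates never overshoot the label, so $|G(\tau_t)|\le\sigma'$ and $|\tau_t|\le\delta$ throughout.

Round $t$ has regret at least $\sigma'|G(\tau_t)|$ against the comparator $w_1$. Also $|\tau_{t+1}-\tau_t|\ge\eta_t(\sigma'-|G(\tau_{t+1})|)$. Considering whether $|G(\tau_{t+1})|\ge\sigma'/2$, we get
$$|G(\tau_t)|+|G(\tau_{t+1})|\ge\tfrac12\sigma'\min\{1,c\eta_t\}.$$
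Summing and using (4) gives
$$\sum_{t\le T}\min\{1,\eta_t\}=O(T/\ln^2T).\tag{5}$$

*Step 2: a linear constraint at every horizon.* Let $\hat\eta_t=\eta_t$ if $\eta_t\le1$, and $\hat\eta_t=0$ otherwise. For large real $z$, set $T=\lfloor z\rfloor$ and
$$q_z(s)=1-(1+\theta)s^\theta-\frac b{\ln z}(1-s^\theta),\qquad \kappa=\frac{b(1+2\theta)}{\theta(1+\theta)\ln z}.$$
The function $q_z$ is decreasing and uniformly bounded on $[0,1]$, with
$$\int_0^1q_z=-\frac{b\theta}{(1+\theta)\ln z},\qquad\int_0^1q_z^2=\frac{\theta^2}{1+2\theta}+o(1).$$
If $\eta_t\le1$, let $\varepsilon_t$ be the root near zero of $\varepsilon(1-\varepsilon)=\kappa q_z(t/z)$. For these rounds,
$$(1-\varepsilon_t)^2-1=-2\kappa q_z(t/z)-\kappa^2q_z(t/z)^2+O(\kappa^3).$$
If $\eta_t>1$, let $\varepsilon_t=0$. By (5), omitting these rounds changes the sum of the above expressions by $O(T/\ln^3T)$. Hence
$$\sum_{t\le T}\big((1-\varepsilon_t)^2-1\big)=\Big(\frac{b^2(1+2\theta)}{(1+\theta)^2}+o(1)\Big)\frac T{\ln^2T}.$$
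For large $z$, the conclusion of Lemma 3.3 would contradict (4), and all its hypotheses other than (1) hold. So (1) fails. Dividing by $\kappa$, there is a constant $A>0$ such that for all large $z$,
$$\sum_{t\le z}\hat\eta_t\,q_z(t/z)\le A\ln z.\tag{6}$$

*Step 3: integrating over horizons.* Define
$$M(z)=\frac{\ln^bz}{z}\sum_{t\le z}\hat\eta_t\big(1-(t/z)^\theta\big).$$
This function is continuous, and it tends to zero by (5) because $b<2$. At large non-integer $z$, (6) gives
$$M'(z)=-\frac{\ln^bz}{z^2}\sum_{t\le z}\hat\eta_t\,q_z(t/z)\ge-\frac{A\ln^{b+1}z}{z^2}.$$
Integrating from $z$ to $\infty$ gives $M(z)=O(z^{-1}\ln^{b+1}z)$. Taking $z=2T$, we obtain $\sum_{t\le T}\hat\eta_t=O(\ln T)$.

*Step 4: such rates are too small.* By (5), for large $T$ at least half of the first $T$ rounds have $\eta_t\le1$. Taking those with the smallest rates, we find $\Omega(T/\ln T)$ rounds whose rates sum to at most $\delta/(\sigma+g_0)$.

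Play $(a,u^Ta+\sigma)$ in these rounds and null examples elsewhere. Each such round lowers $\tau_t$ by at most $\eta_t(\sigma+g_0)$, so $\tau_t$ stays in $[-\delta,0]$. Each therefore has regret at least $\sigma g_0/2$ against $u$. Thus $\mathcal R_T=\Omega(T/\ln T)$, contradicting (4). □

**Proof: [Theorem 5.1]** We use three coordinates, numbered $0,1,2$. The corresponding block of $W_t^{-1}$ will always have the form
$$\begin{pmatrix}A&b_1&b_2\\b_1&v_1&0\\b_2&0&v_2\end{pmatrix}.$$
An update adds $\eta_t\bar r_tz_tz_t^T$ to $W_t^{-1}$. If $\hat y_t$ and $\bar y_t$ are the predictions before and after it, the Sherman–Morrison formula gives $\eta_t\bar r_t=1/\bar y_t-1/\hat y_t$. Put $\gamma=1/600$, $\gamma_j=\gamma/j$ and $H_j=2^jH$, where $H$ is a large absolute constant.

*Prefix.* Play $(z,y)=(e_0,\frac14)$ until $A\ge2$. At that point $A\le4$, since updates do not overshoot. Then, for $h=1,2$, play $(e_h,0)$ until $v_h\ge6H$. If one of these stages never ends, the regret is linear and we are done.

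*Epochs.* In epoch $j=1,2,\ldots$, coordinate $1$ is *active* if $j$ is odd, and coordinate $2$ is active if $j$ is even. The other of the two is *passive*. Each round uses $z_t=e_0+\zeta_te_{h_t}$ and $y_t=\frac12+\frac14s_t$, chosen as follows.

- If $A_t\ge2$, then $s_t=1$, $h_t$ is active, and $\zeta_t^2=\gamma_j$.
- If $A_t<2$, then $s_t=-1$, $h_t$ is passive, and $\zeta_t^2=4\gamma_j$.

The sign of $\zeta_t$ is chosen so that $s_t\zeta_tb_{h_t}\ge0$. The epoch ends once the active $v_h$ is at most $H_j$. Let $m_j$ be the decrease of that entry during the epoch, and let $c_t=|A_{t+1}-A_t|$.

*Invariants.* We show by induction that during epoch $j$,
$$1.3\le A\le4.1,\qquad|b_h|\le1,\qquad v_h\ge H_{j-1}-1\quad(h=1,2).$$
For large $H$ these imply $W_t^{-1}\succeq I$, so the projection has no effect. Block inversion gives
$$\hat y_t=\frac{(1-\zeta_tb_{h_t}/v_{h_t})^2}{A_t-b_1^2/v_1-b_2^2/v_2}+\frac{\zeta_t^2}{v_{h_t}}.$$
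Thus $|\hat y_t-1/A_t|$ and $|1/\hat y_t-A_t|$ are $O(1/H_j)$. We fix $H$ so that both are at most $\gamma_j^2$ for every $j$.

Now $A_{t+1}=A_t+1/\bar y_t-1/\hat y_t$, with $\bar y_t$ between $\hat y_t$ and $y_t$. Hence $A_{t+1}\in[\frac43-\gamma^2,A_t]$ if $s_t=1$, and $A_{t+1}\in[A_t,4+\gamma^2]$ if $s_t=-1$. So the update adds $-s_tc_tz_tz_t^T$ with $c_t\le3$. It moves $b_{h_t}$ in the direction of zero by at most $6\sqrt\gamma<1$. The passive entry never decreases, and the active entry falls by at most $3\gamma$ per round.

It remains to check that each epoch starts with its active entry above $H_j$. Since $A$ stays in $[1.3,4.1]$, the sums of $c_t$ over the two types of round in an epoch differ by at most $3$. The passive entry therefore gains at least $4m_j-12\gamma_j$ during epoch $j$, and ends at $4m_j$ or more. So $m_{j+1}\ge4m_j-H_{j+1}$, that is, $m_{j+1}-H_{j+1}\ge4(m_j-H_j)$. As $m_1\ge4H$, every completed epoch satisfies
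$$m_j\ge H_j+4^j.\tag{7}$$
In particular $4m_j>H_{j+1}$, which completes the induction.

*Consequences of small regret.* Suppose that $R_T\le\gamma^2T/\ln^2T$ for all large $T$. Below, $O(\cdot)$ constants may depend on the run, and sums over $t$ cover the $n$ rounds between the prefix and time $T$. Let $T$ lie in epoch $j$, and let $S=\sum_t\gamma_{j(t)}^2$, where $j(t)$ is the epoch of round $t$. Note that $S\ge\gamma_j^2n$.

For $j\ge2$, (7) gives $n\ge m_{j-1}/(3\gamma)\ge4^j$. Hence $S\to\infty$, and for large $T$ we have $\ln T\ge j$ and $R_T\le S+O(1)$.

For a comparator $U$, put $p_t=z_t^TUz_t-\frac12$. Expanding the squares gives
$$4\big(\ell_t(W_t)-\ell_t(U)\big)\ge\big|1/A_t-\tfrac12\big|-\gamma_{j(t)}^2+s_tp_t-2p_t^2.$$
So for all large $T$ and all $0\preceq U\preceq I$,
$$\sum_t\Big(\big|1/A_t-\tfrac12\big|+s_tp_t-2p_t^2\Big)\le6S.$$
We apply this to three comparators.

(i) Take $U=\frac12e_0e_0^T$. Since $c_t\le|A_t-2|+|A_{t+1}-2|$ and $A_t\le4.1$, we get $\sum_tc_t=O(S)$.

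(ii) Take $U=(\frac12+\frac1{4n}\sum_ts_t)e_0e_0^T$. This gives $|\sum_ts_t|\le\sqrt{48nS}\le7S/\gamma_j$.

(iii) Take $U=\frac12e_0e_0^T+e_he_h^T$, with $h$ active in epoch $j$. This gives $\sum_{t:h_t=h}s_t\zeta_t^2\le38S$.

If epoch $j$ were infinite, then $S=\gamma_j^2n+O(1)$. Dividing (ii) and (iii) by $n$ would give $\frac12\gamma_j(1-7\gamma_j)\le38\gamma_j^2$, which is false. So every epoch ends.

*The recursion.* Let $n_j$ be the length of epoch $j$, let $S_j$ be the value of $S$ at its end, and let
$$P_j=\sum_{l\le j,\ l\equiv j\ (\mathrm{mod}\ 2)}\gamma_ln_l.$$
By (ii), for large $l$ the sum of $s_t$ over epoch $l$ is at most $14S_l/\gamma_l$ in absolute value. Substituting this into (iii) gives, for large $j$,
$$P_j-4P_{j-1}\le76S_j+56\sum_{l\le j}S_l+O(1)\le133\sum_{l\le j}S_l.$$

Let $Q_j=\max_{l\le j}4^{-l}P_l$, so that $\gamma_ln_l\le4^lQ_j$ for $l\le j$. Using $\sum_{l\le j}4^l/l\le2\cdot4^j/j$ twice,
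$$S_j\le2\gamma Q_j4^j/j,\qquad\sum_{l\le j}S_l\le4\gamma Q_j4^j/j.$$
Since $532\gamma<1$, we obtain $Q_j\le Q_{j-1}+Q_j/j$ for large $j$. Thus $Q_j/j$ is eventually non-increasing, and $S_j=O(4^j)$. But (7) and (i) now give
$$4^j\le m_j\le\gamma_j\sum_tc_t=O(4^j/j),$$
a contradiction. □
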